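# The Stationary Set of a Subgradient Algorithm for Minimax and Minisum Problems Can Have Any Finite Homotopy Type

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Chatelon, Hearn and Lowe seeks a stationary point, that is, a point at which an enlarged subgradient set contains the origin. We show that, for any fixed tolerances $\varepsilon\ge 0$ and $\eta>0$, every nonempty finite simplicial complex is homotopy equivalent to the stationary set of an unweighted, single-facility, rectilinear minimax location problem. The dimension depends on the complex. When the dimension is part of the input, it is PSPACE-hard to decide whether a given stationary point can be joined to an optimal point through stationary points.

For the weighted Euclidean minisum problem, again in a suitable dimension, the nonoptimal stationary points can have any such homotopy type, and the algorithm can stop at one of them from an open set of nonstationary starting points.

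By contrast, for a convex objective with bounded level sets, the enlargements of Dem'yanov and Malozemov and of Goldstein always give a connected stationary set. This set is contractible when the data are semialgebraic.

## 1. Introduction

Chatelon, Hearn and Lowe [3] gave a descent method for the problem

$$\text{(P)}\qquad \min_{x\in R^n}F(x),\qquad F=\max\{f_i;\ i=1,\dots,m\},\qquad f_i=\sum_{j=1}^{\ell}f_{ij},$$

where the $f_{ij}$ are convex. Their method enlarges the subgradient set in two ways. Following Dem'yanov and Malozemov [4], it uses every $f_i$ that is within $\varepsilon$ of the maximum. It also uses the subgradients of each $f_{ij}$ at its points of nondifferentiability within distance $\eta$.

A point is *stationary* if the enlarged set contains the origin. The two main theorems of [3] say that limit points of the method are stationary, and that stationary points are nearly optimal in value. After the second of these results, the authors draw the stationary set of a planar rectilinear minimax problem, and remark that it has no evident property such as convexity.

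How much can be added to these theorems? The optimal set is convex, so one may expect the stationary set to be at least connected, and free of holes. We show that this is true of each of the classical enlargements, in a sense made precise in Section 3. For the enlargement of [3] every finite homotopy type occurs, already for the kind of location problem that was drawn there.

The related literature falls into two groups.

The first concerns approximate stationarity, mostly for Goldstein's enlargement [7], which takes all subgradients over a ball. Gebken [6] and Kong and Lewis [10] relate it to the distance from a minimizer and to rates of convergence. Tian and So [16] prove that stationarity is hard to test for nonconvex piecewise affine functions. We know of no earlier study of the topology of these stationary sets.

The second concerns the solution sets of families of convex programs. Connectedness and contractibility of efficient sets are classical subjects; see Peleg [13], Naccache [12], Warburton [17] and Luc [11]. Garajová and Hladík [5] treat connectedness in interval linear programming. Our positive result represents the classical enlargements as efficient-set problems, and then adapts the weighting argument of this literature.

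Our main results are the two constructions in Sections 4 and 5. They use the work of Gopalan et al. [8] on the solution graphs of Boolean formulas, and the known fact that every finite complex is the nerve of a family of convex sets [15].

Section 2 recalls the definitions, and Section 3 proves the positive result. Section 4 treats rectilinear minimax location, and Section 5 treats Euclidean minisum location. In both constructions the tolerances are fixed first, the data depend on them, and the dimension grows with the complex. We use the absolute tolerance $\varepsilon$ of [3, Sections 2–5], and not its relative variant.

We write $\|x\|$ for the Euclidean norm, $N(x,\eta)$ for the closed Euclidean ball, and $B=N(0,1)$. The convex hull is $\mathrm{Conv}$, the directional derivative is $F'(x,d)$, and $\partial f(X)$ is the union of the sets $\partial f(x)$ over $x\in X$. We put $a_+=\max\{a,0\}$, and $\mathbf 1$ is a vector of ones. The symbol $\simeq$ denotes homotopy equivalence. A *complex* is a nonempty finite simplicial complex.

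## 2. Definitions and Notations

**Assumption A.1** The $f_{ij}$ are finite and convex on $R^n$, and $F$ has bounded level sets.

**Definition 2.1** (from [3]) For $\varepsilon\ge0$ and $\eta\ge0$, let

$$R(x,\varepsilon)=\{i;\ f_i(x)\ge F(x)-\varepsilon\},$$

$$G_{ij}(x,\eta)=\{x\}\cup\{y\in N(x,\eta);\ f_{ij}\text{ is not differentiable at }y\},$$

$$S_i(x,\eta)=\sum_{j=1}^{\ell}\partial f_{ij}(G_{ij}(x,\eta)),\qquad S(x,\varepsilon,\eta)=\mathrm{Conv}\bigcup_{i\in R(x,\varepsilon)}S_i(x,\eta).$$

The *stationary set* is $Z=\{x;\ 0\in S(x,\varepsilon,\eta)\}$.

We call $F(x)-f_i(x)$ the *slack* of $i$, and we call the indices in $R(x,\varepsilon)$ *near binding*. Since $\partial F(x)\subseteq S(x,\varepsilon,\eta)$, every optimal point is stationary.

The algorithm stops at a stationary point. At any other point it performs an exact line search opposite to the shortest vector of $S(x,\varepsilon,\eta)$. Its analysis assumes that each $f_{ij}$ is *LFS*: on any bounded set, the points of nondifferentiability give only finitely many different subgradient sets. All of our examples are LFS.

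Let $F^*$ be the optimal value, and let $M$ bound the norms of the subgradients of the $f_{ij}$. Theorem 3.3 of [3] gives

$$F(x)-F^*\le\varepsilon+2\ell\eta M\qquad\text{for }x\in Z.\tag{2.1}$$

The next two properties describe the enlargement for the functions that we use.

**Property 2.1** If $f_{ij}$ is piecewise linear, then $\partial f_{ij}(G_{ij}(x,\eta))=\partial f_{ij}(N(x,\eta))$.

**Proof.** Suppose that $f_{ij}$ is differentiable at $y\in N(x,\eta)$, with gradient $g$. The points of the segment $[y,x]$ at which $g$ is a subgradient form a closed segment $[y,z]$. A piecewise linear convex function is affine near each point of differentiability. Hence either $z=x$, or $f_{ij}$ is not differentiable at $z$. In both cases $z\in G_{ij}(x,\eta)$. ||

The *Weber problem* is the case $m=1$, $f_{1j}(x)=w_j\|x-a_j\|$, with $w_j>0$. The points $a_j$ are the existing facilities. Here $\varepsilon$ plays no role.

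**Property 2.2** For the Weber problem, let $J(x)=\{j;\ \|x-a_j\|\le\eta\}$. Then $x$ is stationary if and only if

$$\|g(x)\|\le\sum_{j\in J(x)}w_j,\qquad\text{where}\quad g(x)=\sum_{j\notin J(x)}w_j\frac{x-a_j}{\|x-a_j\|}.\tag{2.2}$$

**Proof.** A term with $j\in J(x)$ contributes the ball $w_jB$ to $S$. Every other term contributes its gradient. ||

**Example 1.** Place unit weights at the vertices of an equilateral triangle of side 2, and let $\eta=1.1$. The unique optimum is the center, at distance $2/\sqrt3>\eta$ from each vertex. Near the center, (2.2) reads $\nabla F(x)=0$, so the center is an isolated point of $Z$. At the midpoint of a side, (2.2) reads $1\le2$. Thus $Z$ is disconnected.

We need three standard facts.

- **(T1)** Suppose that a finite family of subsets of $R^n$ consists either of compact convex sets, or of open sets all of whose nonempty intersections are contractible. Then its union is homotopy equivalent to its nerve [1], [9, Corollary 4G.3].
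- **(T2)** If $U,V\subseteq R^n$ are open, and $V$ and $U\cap V$ are contractible, then the inclusion of $U$ in $U\cup V$ is a homotopy equivalence [9, Section 4.G].
- **(T3)** A compact semialgebraic set is triangulable [2], and hence is a retract of one of its neighborhoods [9, Theorem A.7].

## 3. Enlargements with a Connected Stationary Set

We consider two enlargements close to that of Definition 2.1. The first is

$$S^A(x)=\mathrm{Conv}\bigcup\{\partial f_i(y);\ y\in N(x,\eta),\ i\in R(y,\varepsilon)\}.$$

Here the near binding test is made at the neighboring point $y$. For $\eta=0$ this is the set of Dem'yanov and Malozemov. For $\varepsilon=0$ it is Goldstein's set $\mathrm{Conv}\,\partial F(N(x,\eta))$.

The second is defined for $m=1$ and radii $\eta_j\ge0$:

$$S^B(x)=\mathrm{Conv}\sum_{j=1}^{\ell}\partial f_{1j}(N(x,\eta_j)).$$

A nonempty compact set is called *cell-like* if its inclusion in each of its open neighborhoods is homotopic to a constant map. Such a set is connected. If it is a retract of a neighborhood, it is contractible.

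**Lemma 3.1** Let $\Theta$ be a nonempty compact metric space. Let $\phi_\theta(x)$ be continuous on $\Theta\times R^n$ and convex in $x$, and suppose that $\min_\theta\phi_\theta(x)\to\infty$ as $\|x\|\to\infty$. Then the set

$$X=\Big\{x;\ 0\in\mathrm{Conv}\bigcup_{\theta\in\Theta}\partial\phi_\theta(x)\Big\}$$

is cell-like.

**Proof.** Let $P$ be the set of probability measures on $\Theta$, with the weak topology. It is compact and convex. For $\mu\in P$ put

$$\phi_\mu=\int\phi_\theta\,d\mu,\qquad \gamma(\mu,x)=\phi_\mu(x)-\min\phi_\mu .$$

The function $\gamma$ is continuous and is convex in $\mu$. It tends to infinity with $\|x\|$, uniformly in $\mu$.

If $x\in X$, then $\gamma(\mu,x)=0$ for some finitely supported $\mu$. Suppose that $x\notin X$. The union of the sets $\partial\phi_\theta(x)$ is compact, so by separation there is a $d$ with $\phi_\theta'(x,d)<0$ for all $\theta$. Monotone convergence then gives $\phi_\mu'(x,d)<0$ for every $\mu$. Therefore

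$$X=\{x;\ \gamma(\mu,x)=0\text{ for some }\mu\in P\},$$

and $X$ is nonempty and compact.

Let $V$ be an open neighborhood of $X$. By compactness there are $\alpha,\rho>0$ such that $X+\rho B\subseteq V$, and such that $\gamma(\mu,x)\le\alpha$ implies $x\in V$. Choose $\lambda>0$ with $\lambda(\mathrm{diam}\,X)^2\le\alpha$.

For $\mu\in P$ and $x\in\mathrm{Conv}\,X$, let $T(\mu,x)$ be the unique minimizer of $\phi_\mu(y)+\lambda\|y-x\|^2$. The map $T$ is continuous. Comparing $T(\mu,x)$ first with a minimizer of $\phi_\mu$, which lies in $X$, and then with $x$, we obtain

$$\gamma(\mu,T(\mu,x))\le\alpha,\qquad \lambda\|T(\mu,x)-x\|^2\le\gamma(\mu,x).\tag{3.1}$$

In particular, $T$ takes its values in $V$.

The open sets $\{x;\ \gamma(\mu,x)<\lambda\rho^2\}$, for $\mu\in P$, cover $X$. A finite partition of unity, together with the convexity of $\gamma$ in $\mu$, gives a continuous map $\mu(\cdot):X\to P$ with $\gamma(\mu(x),x)\le\lambda\rho^2$.

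By (3.1), the segment from $x$ to $T(\mu(x),x)$ lies in $V$. The inclusion of $X$ in $V$ is thus homotopic to $x\mapsto T(\mu(x),x)$. This map factors through the convex set $P\times\mathrm{Conv}\,X$, so it is homotopic to a constant in $V$. ||

**Theorem 3.2** Under Assumption A.1, the sets $\{x;\ 0\in S^A(x)\}$ and, when $m=1$, $\{x;\ 0\in S^B(x)\}$ are cell-like, and hence connected. If the $f_{ij}$ are semialgebraic, these sets are contractible.

**Proof.** For $S^A$, let $\theta=(i,v)$ with $v\in\eta B$, and put

$$\phi_\theta(x)=\max\{F(x+v),\ f_i(x+v)+\varepsilon\}.$$

Write $y=x+v$. If $i\notin R(y,\varepsilon)$, then $\partial\phi_\theta(x)=\partial F(y)$. Otherwise

$$\partial f_i(y)\subseteq\partial\phi_\theta(x)\subseteq\mathrm{Conv}(\partial F(y)\cup\partial f_i(y)).$$

Since $\partial F(y)\subseteq S^A(x)$, the convex hull in Lemma 3.1 equals $S^A(x)$. The growth condition follows from $\phi_\theta(x)\ge F(x+v)$.

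For $S^B$, let $\theta=(v_1,\dots,v_\ell)$ with $v_j\in\eta_jB$, and put $\phi_\theta(x)=\sum_jf_{1j}(x+v_j)$. By the sum rule [14, Theorem 23.8], the convex hull equals $S^B(x)$. Convexity gives

$$\phi_\theta(x)\ge2F(x/2)-\sum_jf_{1j}(-v_j),$$

which implies the growth condition.

For semialgebraic data, both sets are semialgebraic by the theorems of Carathéodory and Tarski–Seidenberg. Now apply (T3). ||

**Corollary 3.3** The conclusions of Theorem 3.2 hold for the set $Z$ of Definition 2.1 in each of the following cases:

(a) $\eta=0$, or all the $f_{ij}$ are differentiable;

(b) $m=1$, and each $f_{1j}$ is either piecewise linear or differentiable.

**Proof.** In case (a), $S$ equals $S^A$ with radius zero. In case (b), Property 2.1 shows that $S=S^B$, with $\eta_j=\eta$ for the piecewise linear terms and $\eta_j=0$ for the others. ||

Thus $Z$ is contractible for $\ell_1$ approximation, for rectilinear minisum location, and for Chebyshev approximation written as a maximum of affine functions, whenever the level sets are bounded. The next example shows that the semialgebraic hypothesis cannot simply be dropped.

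**Example 2.** For $u\ne0$, let $b(u)=e^{-1/u^2}$, $\sigma(u)=\sin(1/u)$ and $\tau=t-\sigma(u)$. Put $h(u,t)=b(u)\tau^2$ and $h(0,t)=0$. Then $h$ is smooth on $R^2$. For $u\neq0$ we have $h_{tt}=2b>0$ and

$$h_{uu}-h_{ut}^2/h_{tt}=(b''-2b'^2/b)\tau^2-2b\sigma''\tau\ge-C(1+t^2)$$

for some constant $C$. The Hessian of $\chi=u^2+(u^2+t^2-2)_+^3$ dominates $\mathrm{diag}(2+6(t^2-2)_+^2,\,0)$. Hence, for small $\delta>0$, the $C^2$ function $f_1=\chi+\delta h$ is convex, and its Hessian is positive definite where $u\ne0$.

Let $f_2=f_1-u$ and $\varepsilon=1/2$. A stationary point satisfies $\nabla f_1=(\lambda,0)$ for some $\lambda\in[0,1]$. For $\lambda>0$, the only solution is $(\lambda/2,\sin(2/\lambda))$. For $\lambda=0$, the solutions form the segment $\{0\}\times[-\sqrt2,\sqrt2]$. Both functions are near binding at all of these points. So $Z$ is a topologist's sine curve, which is not path connected.

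## 4. Minimax Location Problems

We now let both enlargements act together. Fix $\varepsilon\ge0$ and $\eta>0$, and consider

$$F(x)=\max\{\|x-a_i\|_1;\ i=1,\dots,m\}.\tag{4.1}$$

Example 1 of [3] writes such a problem in two ways. Either each norm is a single term ($\ell=1$), or it is the sum of its $n$ absolute values ($\ell=n$). Everything in this section holds for both.

A *clause* in the real variables $u_1,\dots,u_q$ is a disjunction of conditions $u_j>0$ and $u_j<0$ on distinct variables. We encode it by a nonzero vector $c\in\{-1,0,1\}^q$, so that it holds when $c_ju_j<0$ for some $j$.

A *formula* $\Psi$ is a nonempty finite set of clauses, and $O_\Psi$ is the open set on which all of them hold. We call $\Psi$ *negative* if each clause contains more than $q/2$ conditions of the form $u_j<0$.

To a negative formula $\Psi$ we attach a problem (4.1) in the variables $x=(u,t)\in R^q\times R$. Put

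$$n=q+1,\qquad r=\eta/q,\qquad\beta=\varepsilon+2r,\qquad L=2\varepsilon+(2n+4)\eta,$$

$$h_0=nL,\qquad h_c=h_0-L\|c\|_1+\beta\quad\text{for }c\in\Psi.$$

The existing facilities are

$$a_c^{\pm}=(-Lc,\ \pm h_c),\qquad c\in\Psi\cup\{0\}.\tag{4.2}$$

**Lemma 4.1** For the facilities (4.2), the map $(u,t)\mapsto u$ is a homotopy equivalence from $Z$ to $O_\Psi$. Moreover, $(u,0)\in Z$ for every $u\in O_\Psi\cap\{-r,r\}^q$.

**Proof.** We have $F(x)\ge h_0+\|x\|_1$, $F(0)=h_0+\beta$ and $\ell M\le n$. By (2.1), $Z$ lies in the cube

$$\Omega=\{x;\ \|x\|_\infty\le L-2\eta\}.$$

Define

$$D_c(u)=\sum_j(-c_ju_j)_+,\qquad D(u)=\min_{c\in\Psi}D_c(u),$$

so that $O_\Psi=\{u;\ D(u)>0\}$. Every $h_c$ is at least $L$. Thus, for $\|x\|_\infty\le L$ and $c\in\Psi$,

$$\begin{aligned}\|x-a_0^\pm\|_1&=h_0+\|u\|_1\mp t,\\ \|x-a_c^\pm\|_1&=h_0+\|u\|_1+\beta-2D_c(u)\mp t.\end{aligned}\tag{4.3}$$

The slack of $a_c^\pm$ is therefore $\sigma_c(u)+|t|\pm t$, where

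$$\sigma_0=(\beta-2D)_+,\qquad\sigma_c=\max\{2D_c-2D,\ 2D_c-\beta\}\quad\text{for }c\in\Psi.\tag{4.4}$$

Next we compute the sets $S_i$. Let $B'$ be the Euclidean unit ball of $R^q$ if $\ell=1$, and the cube $[-1,1]^q$ if $\ell=n$. Let $T_c(u)$ consist of the vectors $g$ such that, for some $y\in u+\eta B'$,

$$g_j=c_j\ \text{ if }c_j\ne0,\qquad g_j\in\partial|\cdot|(y_j)\ \text{ if }c_j=0.$$

By Property 2.1, for $x\in\Omega$ the set $S_i(x,\eta)$ belonging to $a_c^\pm$ is $T_c(u)\times\{\mp1\}$. Furthermore,

$$T_c(u)\subseteq T_c(u')\quad\text{if }u_j'=\lambda_ju_j\text{ with }0<\lambda_j\le1\text{ for all }j.\tag{4.5}$$

Indeed, the point with coordinates $\lambda_jy_j$ has the same signs as $y$, and lies in $u'+\eta B'$.

Moving $t$ toward zero increases no slack and changes no $S_i$. Hence $Z$ deformation retracts onto $Z_0\times\{0\}$, where

$$Z_0=\Big\{u;\ (u,0)\in\Omega,\quad 0\in\mathrm{Conv}\bigcup\{T_c(u);\ c\in\Psi\cup\{0\},\ \sigma_c(u)\le\varepsilon\}\Big\}.$$

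By (4.4), $\sigma_0(u)\le\varepsilon$ if and only if $D(u)\ge r$. Since $\Psi$ is negative, every $g\in T_c(u)$ with $c\in\Psi$ satisfies $\sum_jg_j>0$. So the index $0$ is needed for stationarity. On the other hand, if $\|u\|_\infty\le r$, we may take $y=0$, and then $0\in T_0(u)$. Consequently,

$$\{u;\ \|u\|_\infty\le r,\ D(u)\ge r\}\ \subseteq\ Z_0\ \subseteq\ \{u;\ D(u)\ge r\}.\tag{4.6}$$

This proves the second assertion.

It remains to show that the inclusion of $Z_0$ in $O_\Psi$ is a homotopy equivalence. Put

$$Y=\{u;\ \|u\|_\infty\le r,\ D(u)=r\}\subseteq Z_0.$$

We deform $O_\Psi$ onto $Y$ in two stages.

A. Move $u$ along a segment to $v=ru/D(u)$. By homogeneity, $D(v)=r$.

B. Move $v$ along a segment to the point obtained by truncating each coordinate to $[-r,r]$. At each intermediate point $v'$ we have

$$r=\min\{r,D_c(v)\}\le D_c(v')\le D_c(v)\qquad\text{for }c\in\Psi.$$

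Hence $D$ stays equal to $r$, and the endpoint lies in $Y$.

This deformation is continuous and fixes $Y$. Suppose that it starts in $Z_0$. Then $D(u)\ge r$, so in both stages the coordinates are multiplied by factors in $(0,1]$, and $D$ stays at least $r$. The index $0$ therefore stays near binding. By (4.4), no other slack increases, and by (4.5), no set $T_c$ shrinks. So the deformation stays in $Z_0$.

Both $Z_0$ and $O_\Psi$ thus deformation retract onto $Y$, and the lemma follows. ||

**Example 3.** Let $q=3$, and let $\Psi$ consist of $(-1,1,1)$, $(1,-1,1)$ and $(1,1,-1)$. A point lies in $O_\Psi$ when all its coordinates are positive, or when at least two are negative. So eight facilities in $R^4$ give a stationary set with exactly two components.

We now consider arbitrary formulas $\Phi$ in variables $v_1,\dots,v_s$. The points of $O_\Phi\cap\{-1,1\}^s$ are the satisfying truth assignments. The *solution graph* joins two of them when they differ in one coordinate.

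**Lemma 4.2** (a) Every component of $O_\Phi$ contains a satisfying assignment. Two such assignments lie in the same component if and only if they are connected in the solution graph.

(b) For every complex $K$ there is a formula $\Phi$ with $O_\Phi\simeq K$.

**Proof.** (a) For a satisfying assignment $p$, let $C_p=\{v\in O_\Phi;\ p_jv_j\ge0\text{ for all }j\}$. These finitely many sets cover $O_\Phi$ and are closed in it. Each $C_p$ is star-shaped about $p$.

If $p$ and $p'$ are adjacent, their midpoint lies in $C_p\cap C_{p'}$. Conversely, let $v\in C_p\cap C_{p'}$. Every assignment that agrees with the nonzero signs of $v$ is satisfying. These assignments form a subcube containing $p$ and $p'$, so $p$ and $p'$ are connected in the graph.

(b) Let the vertices of $K$ be $1,\dots,s$. Take the clause "some $v_j>0$". For each set of vertices that is not a face, add the clause "$v_j<0$ for some $j$ in this set".

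The open sets $U_j=O_\Phi\cap\{v;\ v_j>0\}$ cover $O_\Phi$. For a nonempty set $\sigma$ of vertices, $\bigcap_{j\in\sigma}U_j$ is empty unless $\sigma$ is a face. If $\sigma$ is a face, this intersection is star-shaped about the point that equals $1$ on $\sigma$ and $-1$ elsewhere. The nerve is $K$, and (T1) applies. ||

To make $\Phi$ negative, we add variables $z_1,\dots,z_{s+3}$, so that $u=(v,z)$ and $q=2s+3$. Let $\Psi$ consist of the following clauses:

(i) for each clause of $\Phi$: that clause holds, or some $z_k<0$;

(ii) for each $k$: $z_k>0$, or $z_l<0$ for some $l\ne k$.

Given a satisfying assignment $p$ of $\Phi$, we also define $\Psi_p$. It is obtained by replacing clause (ii) for $k=1$ by the $s$ clauses

(iii) for each $j$: $z_1>0$, or $z_l<0$ for some $l\neq1$, or $p_jv_j>0$.

Each of these clauses contains at least $s+2$ conditions $z_l<0$. So $\Psi$ and $\Psi_p$ are negative. Put

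$$A=O_\Phi\times\{z;\ z_k>0\text{ for all }k\},\qquad U=R^s\times\{z;\ \text{at least two }z_k\text{ are negative}\}.$$

**Lemma 4.3** (a) $O_\Psi$ is the disjoint union of the open sets $A$ and $U$, and $U$ is contractible.

(b) The inclusion of $A$ in $O_{\Psi_p}$ is a homotopy equivalence. For the location problem attached to $\Psi_p$, every optimal point projects into the component of $O_{\Psi_p}$ that contains $(p,\mathbf 1)$.

**Proof.** (a) If $z$ has no negative coordinate, the clauses say that $u\in A$. If it has exactly one, a clause (ii) fails. If it has at least two, all clauses hold. The set $U$ is star-shaped about $(0,-\mathbf 1)$.

(b) Let $P\subseteq O_\Phi$ be the open orthant containing $p$. The same case analysis gives $O_{\Psi_p}=A\cup E\cup U'$, where

$$E=P\times\{z;\ z_k>0\text{ for }k\ge2\},\qquad U'=U\cup(P\times\{z;\ z_1<0\}).$$

These sets are open. The set $E$ is convex, and $U'$ is star-shaped about $(p,-\mathbf 1)$. The intersections

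$$E\cap U'=E\cap\{z_1<0\},\qquad A\cap(E\cup U')=E\cap\{z_1>0\}$$

are nonempty and convex. By (T2), $E\cup U'$ is contractible. A second use of (T2) gives the first assertion.

An optimal point lies in $Z\subseteq\Omega$, so (4.3) holds near it. Suppose that it projects into $A$, and move it in the direction that decreases every $z_k$ at unit rate. The distances to $a_0^\pm$ decrease at rate $s+3$. All the other distances decrease at rate at least $s+1$. This contradicts optimality. The point therefore projects into the connected set $E\cup U'$, which contains $(p,\mathbf 1)$. ||

We can now state the main results of this section.

**Theorem 4.4** Let $\varepsilon\ge0$ and $\eta>0$, and let $K$ be any complex. There is a problem (4.1), in a dimension depending on $K$, whose stationary set is homotopy equivalent to $K$, both for $\ell=1$ and for $\ell=n$.

**Proof.** Take $\Phi$ from Lemma 4.2(b). It has a satisfying assignment $p$, by Lemma 4.2(a). For the problem attached to $\Psi_p$, Lemmas 4.1 and 4.3 give

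$$Z\simeq O_{\Psi_p}\simeq A\simeq O_\Phi\simeq K.\qquad||$$

The number of facilities is linear in the number of variables and clauses of $\Phi$. This yields two lower bounds.

**Theorem 4.5** Fix rational $\varepsilon\ge0$ and $\eta>0$, and either choice of $\ell$.

(a) For every $k\ge1$ there is a problem (4.1), with $n=4k+4$ and $m=2n$, whose stationary set has exactly $2^k+1$ components.

(b) Given a problem (4.1) with rational data in arbitrary dimension, and a rational stationary point, it is PSPACE-hard to decide whether that point lies in the component of $Z$ containing the optimal set.

**Proof.** (a) Let $s=2k$, and let $\Phi$ consist of the $2k$ clauses saying that $v_{2j-1}$ and $v_{2j}$ have the same sign for each $j$. Its solution graph consists of $2^k$ isolated vertices. The formula $\Psi$ has $4k+3$ variables and $4k+3$ clauses. Now apply Lemmas 4.1, 4.2(a) and 4.3(a).

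(b) Given a 3-CNF formula $\Phi$ and satisfying assignments $p$ and $p'$, it is PSPACE-complete to decide whether they are connected in the solution graph [8]. The problem attached to $\Psi_p$ can be written down in polynomial time. By Lemma 4.1, the point $(rp',r\mathbf 1,0)$ is stationary.

By Lemmas 4.1 and 4.3(b), this point lies in the component of the optimal set if and only if $p$ and $p'$ lie in the same component of $O_\Phi$. Lemma 4.2(a) completes the reduction. ||

Here $Z$ is semialgebraic, so its components are also its path components.

**Remark.** For these same problems, the stationary set becomes contractible if we put $\eta=0$, or if we replace $S$ by $S^A$. When $\ell=1$, Property 2.1 shows that $S$ and $S^A$ differ only in where the near binding test is made: at $x$ for $S$, and at the neighboring point for $S^A$. That one difference accounts for Theorems 4.4 and 4.5.

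## 5. Minisum Location Problems

When $m=1$ there is no near binding test. However, for a Euclidean norm the set $S$ is smaller than $S^B$, because it omits the gradients at neighboring points of differentiability. We show that this omission also allows every homotopy type, now for the set of nonoptimal stationary points.

Again write $x=(u,t)\in R^q\times R$, and put $e=(0,1)$. The *horizontal distance* between two points is the distance between their $u$-parts.

**Lemma 5.1** Let $K$ be a complex with $s$ vertices. There are $q\ge1$ and $\rho>0$ such that, for every large enough $\eta$, the hyperplane $t=0$ contains points $b_0,\dots,b_q$ and $c_1,\dots,c_s$ with the following properties.

(a) Their norms lie in $[\eta-\rho,\eta+\rho]$, and the $b_i$ are at mutual distance at least $1.3\eta$.

(b) On $W=\bigcap_iN(b_i,\eta)$ we have $\|u\|\le\rho$ and $|t|\le2\sqrt{\rho\eta}$.

(c) The set $Y=W\cap\bigcup_jN(c_j,\eta)$ has nonempty interior, and $Y\simeq K$.

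**Proof.** Let $q+1$ be the number of faces of $K$, counting the empty face. Take the regular simplex

$$Q=\{u;\ \langle\nu_i,u\rangle\ge-1,\ i=0,\dots,q\},$$

where the $\nu_i$ are unit vectors with mutual inner products $-1/q$. Index its vertices by the faces $\sigma$ of $K$, and let $\lambda_\sigma(u)$ be the barycentric coordinates. Define the half-spaces

$$H_j=\Big\{u;\ \sum_{\sigma\ni j}\lambda_\sigma(u)\ge1-\frac1{2s}\Big\},\qquad j=1,\dots,s.$$

If a point of $Q$ lies in $H_j$ for all $j\in\tau$, then $\sum_{\sigma\supseteq\tau}\lambda_\sigma\ge1/2$ there, so $\tau$ is a face. Conversely, if $\tau$ is a face, the interior points of $Q$ near the vertex $\tau$ satisfy these inequalities strictly.

Write each of the $q+1+s$ half-spaces as $\langle\nu,u\rangle\ge\alpha$ with $\|\nu\|=1$, and attach to it the point $((\alpha+\eta)\nu,0)$. This defines the $b_i$ and the $c_j$. The ball of radius $\eta$ about such a point is

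$$\{x;\ \|x-(\alpha\nu,0)\|^2\le2\eta(\langle\nu,u\rangle-\alpha)\}.$$

Every point of the ball satisfies $\langle\nu,u\rangle\ge\alpha$. Any given point satisfying the strict inequality is interior to the ball once $\eta$ is large.

Hence, for large $\eta$, the compact convex sets $W\cap N(c_j,\eta)$ have nonempty interiors, and their nerve is $K$. Now (T1) gives (c).

Let $\rho$ bound all the $|\alpha|$, and also $\|u\|$ on $Q$. The $b_i$ are at mutual distance at least $\sqrt2(\eta-1)$, which gives (a). On $W$ we have $u\in Q$ and $t^2\le\eta^2-(\eta-2\rho)^2\le4\rho\eta$, which gives (b). ||

**Theorem 5.2** Let $K$ be a complex, and let $\eta>0$ and $\Lambda>0$. In a dimension depending on $K$, there is a Weber problem with positive integer weights of sum $w$, and with a unique optimum $x^*$, such that $Z=\{x^*\}\cup Y$, where:

(a) $Y\simeq K$;

(b) every $x\in Y$ satisfies $\|x-x^*\|\ge\Lambda\eta$ and $F(x)-F^*\ge0.4\,w\eta$;

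(c) the center of gravity of the existing facilities is interior to $Y$;

(d) there is an unbounded open set of nonstationary starting points from which the algorithm stops in $Y$ after one line search.

**Proof.** By scaling, it suffices to prove the theorem for one value of $\eta$. We choose first a large integer $k$, then a large $\eta$, and finally a large $L$.

Take the points of Lemma 5.1, and call them the *inner* facilities. Give weight $k$ to each $b_i$ and weight 2 to each $c_j$. Their total weight is $w_0=(q+1)k+2s$. Put

$$\kappa=(q+1)k+1,\qquad\text{so that}\qquad w_0-\kappa=2s-1.$$

Fix an interior point $p$ of $Y$, and add two *outer* facilities. The first is $a_+=Le$, of weight $\kappa+1$. The second, $a_-$, has weight 1, and is placed so that the center of gravity of all the facilities is $p$. Then $a_-=-(\kappa+1)Le+O(1)$ as $L\to\infty$, and $w=w_0+\kappa+2$. The facilities are not collinear, so $F$ is strictly convex and $x^*$ is unique.

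Let $H$ be the sum of the two outer terms of $F$, and let $X=N(0,(\Lambda+10)\eta)$. The ball $X$ contains every point within $\eta$ of an inner facility. For large $L$, the outer facilities are farther than $\eta$ from $X$, and

$$\|\nabla H(x)+\kappa e\|\le1/4\qquad\text{for }x\in X.\tag{5.1}$$

We determine $Z$ by applying the test (2.2) in four cases.

**A. No facility is within $\eta$ of $x$.** Then $x$ is stationary only if $x=x^*$.

**B. An outer facility is within $\eta$ of $x$.** For large $L$, it is the only such facility. Near $a_+$ we have $g(x)=(w_0+1)e+o(1)$, and $w_0+1>\kappa+1$. Near $a_-$ we have $g(x)=-(w-1)e+o(1)$, and $w-1>1$. These estimates are uniform as $L\to\infty$, so $x$ is not stationary.

**C. $x\in W$.** If exactly $i$ of the $c_j$ are within $\eta$ of $x$, the right side of (2.2) is $\kappa-1+2i$. By (5.1) and Lemma 5.1(b), we can write $g(x)=-\kappa e+g'+g''$, where $g'$ is orthogonal to $e$ and

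$$\|g'\|\le2s,\qquad\|g''\|\le\tfrac14+4s\sqrt{\rho/\eta}\le\tfrac12.$$

For $\kappa\ge4s^2$, it follows that

$$\kappa-\tfrac12\le\|g(x)\|\le\kappa+2s^2/\kappa+\tfrac12\le\kappa+1.$$

So $x$ is stationary exactly when $i\ge1$, that is, when $x\in Y$.

**D. $x\notin W$, but some inner facility is within $\eta$ of $x$.** Then $|t|\le\eta$. Suppose that $x$ is stationary. For each inner facility $a_j$ with $j\notin J(x)$, let $\theta_j$ be the angle between $x-a_j$ and $e$. From (2.2), (5.1) and $-\langle g(x),e\rangle\le\|g(x)\|$, we obtain

$$\sum_{j\text{ inner},\ j\notin J(x)}w_j(1-\cos\theta_j)\le w_0-\kappa+\tfrac14\le2s.$$

Thus each $b_i$ that is farther than $\eta$ from $x$ has $\cos\theta\ge1-2s/k$. For large $k$, its horizontal distance from $x$, which is $t\tan\theta$, is at most $0.1\eta$.

Since $x\notin W$, there is such a $b_i$. By Lemma 5.1(a), any other $b_{i'}$ is then at horizontal distance at least $1.2\eta$ from $x$. So $b_{i'}$ is also farther than $\eta$ from $x$, and its horizontal distance must be at most $0.1\eta$. This is a contradiction.

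The four cases give $Z=\{x^*\}\cup Y$, which proves (a) and (c).

We turn to (b). For every $x\in X$, some $b_i$ is at horizontal distance at least $0.6\eta$ from $x$. The derivative of its term in the direction $e$ is at most $k(1-\delta)$, where $\delta>0$ depends only on $\Lambda$. Hence, for large $k$,

$$F'(x,e)\le w_0-k\delta-\kappa+\tfrac14<0.$$

So $x^*\notin X$. Since $Y\subseteq N(0,\eta)$ for large $\eta$, the distance bound follows.

Now let $x\in Y$ and $y=10\eta e$. For large $\eta$, we have $|t|\le0.01\eta$, and every inner facility $a$ satisfies

$$\|x-a\|\ge0.99\eta,\qquad\|y-a\|\le10.06\eta.$$

By (5.1), $H(x)-H(y)\ge(9.99\kappa-3)\eta$. Therefore

$$F(x)-F^*\ge F(x)-F(y)\ge(9.99\kappa-9.07w_0-3)\eta.$$

Both $\kappa/w$ and $w_0/w$ tend to $1/2$ as $k\to\infty$. So the right side is at least $0.4w\eta$ for large $k$.

Finally we prove (d). The point $p$ is not a facility, so $F$ is differentiable there. Choose a unit vector $d$ orthogonal to $\nabla F(p)$. Then $p$ minimizes $F$ on the line $p+Rd$.

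Let $x_0=p+\tau d$. For large $\tau$, no facility is within $\eta$ of $x_0$, and the algorithm searches along $-\nabla F(x_0)$. For a fixed vector $h$,

$$\frac{\tau d+h}{\|\tau d+h\|}=d+\frac{h-\langle h,d\rangle d}{\tau}+O(\tau^{-2}).$$

Since $\sum_jw_j(p-a_j)=0$, this gives $\nabla F(x_0)=wd+O(\tau^{-2})$. The search line therefore passes within $O(1/\tau)$ of $p$, and its direction tends to $-d$.

The function $F$ is strictly convex and has bounded level sets, so its minimizer on a line depends continuously on the line. For every large $\tau$, the next iterate is thus interior to $Y$, and the algorithm stops there. By continuity, the same holds for all starting points near $x_0$. ||

**Remark.** A facility of integer weight $w_j$ may be regarded as $w_j$ coincident facilities of unit weight. This leaves $S$ unchanged, and gives $\ell=w$ and $M=1$. With $\varepsilon=0$, the bound (2.1) is then $2w\eta$. In Theorem 5.2, every nonoptimal stationary point has at least one fifth of this error, although the component of $Z$ containing the optimum is a single point.

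## References

[1] U. Bauer, M. Kerber, F. Roll and A. Rolle, "A unified view on the functorial nerve theorem and its variations", *Expositiones Mathematicae* 41 (2023).

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry* (Springer, Berlin, 1998).

[3] J. Chatelon, D. Hearn and T. J. Lowe, "A subgradient algorithm for certain minimax and minisum problems", Research Report 77-1, Department of Industrial and Systems Engineering, University of Florida (1977).

[4] V. F. Dem'yanov and V. N. Malozemov, *Introduction to minimax* (Wiley, New York, 1974).

[5] E. Garajová and M. Hladík, "On the optimal solution set in interval linear programming", *Computational Optimization and Applications* 72 (2019) 269–292.

[6] B. Gebken, "Analyzing the speed of convergence in nonsmooth optimization via the Goldstein subdifferential with application to descent methods", arXiv:2410.01382 (2024).

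[7] A. A. Goldstein, "Optimization of Lipschitz continuous functions", *Mathematical Programming* 13 (1977) 14–22.

[8] P. Gopalan, P. G. Kolaitis, E. Maneva and C. H. Papadimitriou, "The connectivity of Boolean satisfiability: computational and structural dichotomies", *SIAM Journal on Computing* 38 (2009) 2330–2355.

[9] A. Hatcher, *Algebraic topology* (Cambridge University Press, 2002).

[10] S. Kong and A. S. Lewis, "Lipschitz minimization and the Goldstein modulus", arXiv:2405.12655 (2024).

[11] D. T. Luc, *Theory of vector optimization* (Springer, Berlin, 1989).

[12] P. H. Naccache, "Connectedness of the set of nondominated outcomes in multicriteria optimization", *Journal of Optimization Theory and Applications* 25 (1978) 459–467.

[13] B. Peleg, "Topological properties of the efficient point set", *Proceedings of the American Mathematical Society* 35 (1972) 531–536.

[14] R. T. Rockafellar, *Convex analysis* (Princeton University Press, 1970).

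[15] M. Tancer, "Intersection patterns of convex sets via simplicial complexes: a survey", in *Thirty essays on geometric graph theory*, J. Pach (ed.) (Springer, New York, 2013) 521–540.

[16] L. Tian and A. M.-C. So, "Testing approximate stationarity concepts for piecewise affine functions", arXiv:2501.03224 (2025).

[17] A. R. Warburton, "Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives", *Journal of Optimization Theory and Applications* 40 (1983) 537–557.
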